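\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=22.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Parallel machine scheduling with ranked assignment costs:\\
the approximation threshold at optimal cost is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assignment costs on identical machines are \emph{ranked} if the machines
can be ordered so that every job finds each machine at least as expensive
as the preceding one. The cost values are otherwise arbitrary. For ranked
costs and a feasible deadline $T$, we compute in polynomial time a schedule
of makespan at most $3T/2$ that costs no more than the cheapest schedule
meeting $T$. This improves the factor $2$ of Shmoys and Tardos for these
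costs, and every factor below $3/2$ is NP-hard. The algorithm extends to
unrelated machines that form a fixed number of groups, each with identical
processing times and ranked costs. For makespan minimization under a strict
cost budget, $3/2$ is again the best possible ratio on these instances
unless $\mathrm P=\mathrm{NP}$.

The threshold disappears under slight relaxations. For a single group, a
quasi-polynomial-time algorithm comes within $1+\varepsilon$ of both the
deadline and the optimal cost, whereas this guarantee is NP-hard for two
groups when $\varepsilon$ is small. For any number of groups, makespan
$(1+\varepsilon)T$ at optimal cost can be reached in polynomial time if
each group is given a number of extra machines that depends only on
$\varepsilon$.

\vspace{2mm}\noindent\textbf{Keywords:} Scheduling; Generalized assignment;
Machine assignment costs; Bicriteria approximation; Hardness of
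approximation
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the generalized assignment problem, job $j$ takes time $p_{ij}$ and
costs $c_{ij}$ on machine $M_i$, and a cheapest schedule meeting a deadline
$T$ is sought. \citet{Shmoys1993} showed that the optimal cost can be
attained in polynomial time if the deadline is doubled. A central question
is when a smaller violation of the deadline suffices.

For identical machines, this question has been studied one cost formula at
a time: $l_ip_j$, $a_i+c_j$, $a_ic_j$, $\max\{a_i,c_j\}$, and
$\min\{a_i,c_j\}$ \citep{Leung2012,Lee2014,Kononov2019,Li2024}. Most
recently, \citet{Li2026} attained the optimal cost with makespan
$(1+\varepsilon)T$ for $c_{ij}=a_iw_j+b_j$. To explain why the known
hardness proof does not apply, that paper observes that under such costs
all jobs order the machines in the same way. Every formula just listed has
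this property.

We determine what this property yields by itself. It allows each job to
have its own nondecreasing cost function, as happens with job-specific
tariffs on machines of different energy efficiency. A common ranking turns
out to reduce the factor $2$ to $3/2$, and no further.

\subsection{Problem definition}
\label{subsec:problem}

There are machines $M_1,\ldots,M_m$ and a set $\mathcal J$ of $n$ jobs,
with rational processing times $p_{ij}>0$ and costs $c_{ij}\ge0$. A
schedule places each job on one machine. Its makespan $C_{\max}$ is the
largest machine load, and its total machine assignment cost
$\operatorname{TMC}$ is the sum of the costs incurred.

We say that $M_i$ \emph{dominates} $M_{i'}$ if
\begin{equation}
    p_{ij}=p_{i'j}\quad\text{and}\quad c_{ij}\le c_{i'j}
    \qquad\text{for all } j\in\mathcal J.
    \label{eq:dominance}
\end{equation}
A \emph{chain} is a sequence of machines in which each dominates the next.
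The \emph{width} of an instance is the least number of chains that
partition the machines. Thus width one means identical machines with ranked
costs. Nothing is assumed about the relation between different chains.

We consider the three problems of \citet{Li2026}, allowing unrelated
machines. The deadline problem $R|C_{\max}\le T|\operatorname{TMC}$
minimizes the cost subject to a deadline. The budget problem
$R|\operatorname{TMC}\le\widehat U|C_{\max}$ minimizes the makespan subject
to a budget. The lexicographic problem
$\operatorname{LEX}(C_{\max},\operatorname{TMC})$ minimizes the cost over
the schedules of minimum makespan. In an $(\alpha,\beta)$-approximation,
$\alpha$ refers to the constraint or primary objective and $\beta$ to the
other criterion; see Section~\ref{sec:preliminaries}.

\subsection{Related work}
\label{subsec:related}

\paragraph{General assignment costs.}
\citet{Shmoys1993} gave a $(2,1)$-approximation for the deadline problem,
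and \citet{Lenstra1990} proved that factors below $3/2$ are NP-hard. A
$(1+\varepsilon,1)$-approximation exists for a fixed number of machines
\citep{Angel2001}. \citet{Nguyen2020} obtained
$(1+\varepsilon,1+\varepsilon)$-approximations for a fixed number of
machine types, where machines of one type agree in both times and costs.

\paragraph{Structured costs.}
\citet{Lee2014} and \citet{Kononov2019} gave constant-factor algorithms for
the lexicographic problem with additive or multiplicative costs.
\citet{Li2024} gave an approximation scheme for the budget problem with
costs $l_ip_j$. \citet{Li2026} treated all three problems for costs
$a_iw_j+b_j$ in polynomial time, and for costs $s_i+a_iw_j$ in
quasi-polynomial time. The latter costs can have unbounded width.

\paragraph{Assignment restrictions.}
Costs in $\{0,1\}$ and a budget of zero express the restricted assignment
problem. Its optimal makespan can be estimated within a factor below $2$
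\citep{Svensson2012}, and the ratio $11/6+\varepsilon$ can be achieved in
quasi-polynomial time \citep{Jansen2020}. These results do not control
additional costs. For jobs with two eligible machines, \citet{Schwartz2019}
obtained makespan factors below $2$ at the price of a higher cost. Ranked
zero--one costs correspond to inclusive processing sets, which admit an
approximation scheme \citep{Ou2008}. Interval processing sets do not,
unless $\mathrm P=\mathrm{NP}$ \citep{Maack2020}.

\paragraph{Relation to the present work.}
The algorithms of \citet{Li2026} use the fact that jobs of equal size can
be handed to the machines in a fixed order. Ranked costs provide no such
order of the jobs. To our knowledge, no constant below $2$ was known at
optimal cost even for width one, and no bicriteria approximation scheme was
known for that case.

Section~\ref{sec:deadline} uses the slot rounding of \citet{Shmoys1993},
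together with a shift in the style of linear grouping
\citep{Fernandez1981}. Section~\ref{sec:scheme} borrows two ideas from
unsplittable flow on a path: recursive halving with approximate profiles
\citep{Bansal2006}, and repairing the approximation with a few far-reaching
items \citep{Hoehn2018}. \citet{Antoniadis2017} developed such methods for
one machine with nondecreasing completion costs. The reduction for width
two uses private jobs and pairs of almost equal jobs, as does that of
\citet{Maack2020}.

\subsection{Our contributions}
\label{subsec:contributions}

The main result is a $(3/2,1)$-approximation for the deadline problem that
runs in polynomial time for every fixed width (Theorem~\ref{thm:main}). The
number of machines is part of the input. For fixed width it yields a
$(1,3/2)$-approximation for the budget problem and a
$(3/2+\varepsilon,1)$-approximation for the lexicographic problem
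(Theorem~\ref{thm:outer}). In all three problems, replacing $3/2$ by a
smaller constant is NP-hard already at width one
(Theorem~\ref{thm:hard-one}).

The algorithm rounds a linear program so that the errors travel toward the
cheap end of each chain, where only a constant number of bins remain
unplaced. These bins contain no job longer than $3T/4$. Room for them is
then made on a constant number of machines whose larger jobs have been
guessed.

We also identify two ways around the threshold. The first is to add
$2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ machines to each chain. Then
makespan $(1+\varepsilon)T$ at optimal cost is achievable in polynomial
time for every width (Theorem~\ref{thm:extra}). The second is to let the
cost rise by a factor $1+\varepsilon$. For width one this gives a
quasi-polynomial-time $(1+\varepsilon,1+\varepsilon)$-approximation
(Theorem~\ref{thm:scheme}). For width two, a makespan factor sufficiently
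close to $1$ is NP-hard whatever the cost factor
(Theorem~\ref{thm:hard-two}).

Section~\ref{sec:preliminaries} fixes the notation.
Sections~\ref{sec:deadline} and~\ref{sec:outer} contain the algorithms that
preserve the cost. Section~\ref{sec:scheme} gives the scheme for width one,
Section~\ref{sec:hardness} proves the lower bounds, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Instances and schedules.}
We write $|I|$ for the input length and $Z(\sigma)$ for the cost of a
schedule $\sigma$. A minimum partition into chains can be found by
bipartite matching \citep{Fulkerson1956}, after ordering mutually
dominating machines arbitrarily. We fix such a partition and number the
machines increasingly along each chain. By \eqref{eq:dominance}, moving a
job to an earlier machine of the same chain keeps its processing time and
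does not raise its cost.

\paragraph{Approximation guarantees.}
Let $Z^*(T)$ be the least cost of a schedule with makespan at most $T$, and
call $T$ \emph{feasible} if such a schedule exists. Let $C^*(\widehat U)$
be the least makespan of a schedule with cost at most $\widehat U$, and let
$C^*$ be the least makespan overall. On feasible instances, an
$(\alpha,\beta)$-approximation returns a schedule $\sigma$ with
\[
\begin{array}{lll}
C_{\max}(\sigma)\le\alpha T, & Z(\sigma)\le\beta Z^*(T)
  & \text{(deadline problem)},\\
Z(\sigma)\le\alpha\widehat U, & C_{\max}(\sigma)\le\beta C^*(\widehat U)
  & \text{(budget problem)},\\
C_{\max}(\sigma)\le\alpha C^*, & Z(\sigma)\le\beta Z^*(C^*)
  & \text{(lexicographic problem)}.
\end{array}
\]

\paragraph{Slots.}
Consider jobs with sizes $p_j$ and fractions $z_j\in[0,1]$. Lay out
intervals of lengths $z_j$ consecutively from $0$, in nonincreasing order
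of $p_j$. For $s=1,2,\ldots$, \emph{slot} $s$ is the interval $(s-1,s]$. A
job is eligible for a slot if their intervals overlap in positive length.
The following observation is due to \citet{Shmoys1993}.

\begin{lemma}
\label{lem:slots}
If each slot receives at most one eligible job, then the jobs received by
slots $2,3,\ldots$ have total size at most $\sum_jp_jz_j$.
\end{lemma}

\begin{proof}
If slot $s+1$ receives a job, then slot $s$ is completely covered by jobs
at least as large. The size of the received job is therefore at most the
fractional volume in slot $s$. Sum over $s$.
\end{proof}

\section{A $(3/2,1)$-approximation algorithm for
$R|C_{\max}\le T|\operatorname{TMC}$}
\label{sec:deadline}

Throughout this section, the instance has width $k$ and times are scaled so
that $T=1$. Pairs $(i,j)$ with $p_{ij}>1$ are never used.

\subsection{Job classes and configurations}
\label{subsec:configurations}

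On machine $M_i$, job $j$ is \emph{small} if $p_{ij}\le1/4$, \emph{medium}
if $1/4<p_{ij}\le3/4$, and \emph{huge} if $3/4<p_{ij}\le1$. A medium job
has \emph{class} $t\in\{3,\ldots,8\}$ if $t/12<p_{ij}\le(t+1)/12$. These
notions are the same for all machines of a chain.

A \emph{configuration} is a vector $q=(q_3,\ldots,q_8)$ of nonnegative
integers with $\sum_ttq_t\le11$. Its room for small jobs is
\[
    r(q)=1-\frac1{12}\sum_ttq_t.
\]
Let $\mathcal Q$ be the set of configurations. There are $1$, $6$, $12$,
and $4$ of them with zero, one, two, and three jobs, respectively, and none
with more. Hence $|\mathcal Q|=23$. An additional symbol $*$ describes a
machine with a huge job. We set $*_t=0$ for all $t$, $r(*)=1/4$, and
$\mathcal Q^*=\mathcal Q\cup\{*\}$.

Consider a machine of load at most $1$. If it has no huge job, its class
counts form a configuration $q$, and its small jobs have total size at most
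$r(q)$. If it has a huge job, all its other jobs are small and have total
size at most $r(*)$.

\subsection{Anchors and the linear program}
\label{subsec:lp}

Let $L=280$. A \emph{guess} selects at most $L$ machines of each chain as
\emph{anchors}. For each anchor $M_i$ it also selects a set $G_i$ of jobs
that are medium on $M_i$ and have total size at most $1$ there. The sets
$G_i$ must be pairwise disjoint. Since $|G_i|\le3$, there are at most
$((m+1)(n+1)^3)^{Lk}$ guesses.

In a chain with exactly $L$ anchors, the machines after the last anchor are
\emph{open}. All other machines that are not anchors are \emph{closed}. We
set $r_i=1-\sum_{j\in G_i}p_{ij}$ for an anchor and $r_i=1/4$ for a closed
machine.

The jobs of $G_i$ are placed on $M_i$. For the remaining jobs we use the
following nonnegative variables:
\begin{itemize}
\item $h_{ij}$, for $M_i$ open or closed and $j$ huge on $M_i$;
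\item $x_{ij}$, for $M_i$ an anchor or closed and $j$ small on $M_i$;
\item $y_{iq}$ and $x_{ijq}$, for $M_i$ open, $q\in\mathcal Q^*$, and $j$
small or medium on $M_i$.
\end{itemize}
Undefined variables are zero. With
$f_{ij}=h_{ij}+x_{ij}+\sum_qx_{ijq}$, the linear program minimizes
$\sum_i\sum_{j\in G_i}c_{ij}+\sum_{i,j}c_{ij}f_{ij}$ subject to
\begin{align}
\textstyle\sum_if_{ij}&=1
   &&\text{for each remaining job } j,\label{eq:lp-job}\\
\textstyle\sum_jp_{ij}x_{ij}&\le r_i
   &&\text{for $M_i$ an anchor or closed},\label{eq:lp-fixed}\\
\textstyle\sum_jh_{ij}&=1
   &&\text{for $M_i$ closed},\label{eq:lp-closed}\\
\textstyle\sum_{q\in\mathcal Q^*}y_{iq}=1,\quad\sum_jh_{ij}&=y_{i*}
   &&\text{for $M_i$ open},\label{eq:lp-open}\\
\textstyle\sum_{j\text{ of class }t}x_{ijq}&\le q_ty_{iq}
   &&\text{for $M_i$ open and all } q,t,\label{eq:lp-medium}\\
\textstyle\sum_{j\text{ small}}p_{ij}x_{ijq}&\le r(q)y_{iq}
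   &&\text{for $M_i$ open and all } q.\label{eq:lp-small}
\end{align}

\begin{lemma}
\label{lem:guess}
If the deadline is feasible, then for some guess the linear program has
value at most $Z^*(1)$.
\end{lemma}

\begin{proof}
Take a schedule attaining $Z^*(1)$. In each chain, choose as anchors the
first $L$ machines without a huge job, or all such machines if there are
fewer. Let $G_i$ be their sets of medium jobs. Every closed machine then
has exactly one huge job. By the last paragraph of
Section~\ref{subsec:configurations}, the schedule gives a zero--one
solution of \eqref{eq:lp-job}--\eqref{eq:lp-small} with the same cost.
\end{proof}

From now on we fix an arbitrary guess and a feasible solution of its linear
program, with value $Z_{\mathrm{LP}}$.

\subsection{Assignment of jobs to bins}
\label{subsec:bins}

Fix a chain that has open machines, and fix $q\in\mathcal Q^*$. For an open
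machine $M_i$ of the chain, let $Y_q(i)$ be the sum of $y_{i'q}$ over the
open machines $M_{i'}$ of the chain with $i'\le i$. For $s=1,2,\ldots$, let
$\lambda_{is}$ be the length of
\[
    (s-1,s]\cap\bigl(Y_q(i)-y_{iq},\,Y_q(i)\bigr].
\]
Whenever $\lambda_{is}>0$ for some $i$, we create a \emph{bin} of type $q$.
Its \emph{position} is the least such $i$. It contains the fraction
\[
    \sum_{i:\,y_{iq}>0}\frac{\lambda_{is}}{y_{iq}}\,x_{ijq}
\]
of each job $j$. A job in a bin is charged its cost on the machine at the
position of the bin.

The bins have three properties. First, since $\sum_i\lambda_{is}\le1$,
constraints \eqref{eq:lp-medium} and \eqref{eq:lp-small} show that a bin of
type $q$ fractionally contains at most $q_t$ jobs of class $t$ and at most
volume $r(q)$ of small jobs. Second, $\sum_s\lambda_{is}=y_{iq}$, and
$y_{iq}=0$ forces $x_{ijq}=0$. Hence each fraction $x_{ijq}$ is fully
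distributed among bins of position at most $i$, and the cost does not rise.
Third,
\begin{equation}
    \text{exactly $\lceil Y_q(i)\rceil$ bins of type $q$ in the chain have
    position at most $i$.}
    \label{eq:bin-count}
\end{equation}

\begin{lemma}
\label{lem:flow}
In polynomial time, the jobs can be assigned integrally to machines and
bins, at total cost at most $Z_{\mathrm{LP}}$, so that:
\begin{enumerate}
\item[(a)] a closed machine has load at most $3/2$;
\item[(b)] an anchor has no huge job, and its load is at most $1$ after the
removal of at most one small job;
\item[(c)] a bin has no huge job, and its load is at most $3/2$, or at most
$1/2$ if its type is $*$;
\item[(d)] an open machine is empty or holds a single huge job, and for
each open $M_i$ the number of huge jobs on the open machines of its chain
up to $M_i$ lies between $\lfloor Y_*(i)\rfloor$ and
$\lceil Y_*(i)\rceil$.
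\end{enumerate}
\end{lemma}

\begin{proof}
We build a network in which every remaining job sends one unit to a sink.

For each bin of type $q$ and each class $t$, there is a node joined to the
sink by an arc of capacity $q_t$. For the fractional small jobs of each
bin, anchor, and closed machine, we form the slots of
Lemma~\ref{lem:slots}. Each slot is a node joined to the sink by an arc of
capacity $1$.

Each closed or open machine also has a node for huge jobs. For a closed
machine, this node must send exactly one unit to the sink. For an open
machine $M_i$, it has an arc of capacity $1$ to a further node $v_i$. The
nodes $v_i$ of a chain form a path, in increasing order of $i$, that ends
in the sink. The flow on the arc leaving $v_i$ must lie between
$\lfloor Y_*(i)\rfloor$ and $\lceil Y_*(i)\rceil$.

Finally, a job has an arc to every class node, slot, and huge-job node that
holds a positive fraction of it. The arc carries the corresponding
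assignment cost.

The fractional assignment is a feasible flow, and all bounds are integers.
A minimum-cost integral flow therefore gives an assignment whose cost,
including the sets $G_i$, is at most $Z_{\mathrm{LP}}$. Property (d) holds
by construction, and (b) follows from Lemma~\ref{lem:slots} and
\eqref{eq:lp-fixed}. By the same lemma, the small jobs of a closed machine
or of a bin of type $*$ have total size at most $1/4+1/4$. This proves (a)
and the last part of (c). A bin of type $q\in\mathcal Q$ has load at most
\[
    \sum_tq_t\frac{t+1}{12}+r(q)+\frac14
    =\frac54+\frac1{12}\sum_tq_t\le\frac32.\qedhere
\]
\end{proof}

\subsection{Assignment of bins to machines}
\label{subsec:placement}

It remains to place the contents of the bins. We treat each chain with open
machines separately. An open machine is called \emph{heavy} if it received
a huge job in Lemma~\ref{lem:flow}, and \emph{light} otherwise.

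\begin{lemma}
\label{lem:shift}
After setting aside at most $23$ bins with types in $\mathcal Q$ and at
most one bin of type $*$, the other bins of the chain can be placed on its
open machines so that no load exceeds $3/2$ and the cost does not rise.
\end{lemma}

\begin{proof}
Let $M_i$ be the $\nu$th open machine of the chain. By \eqref{eq:lp-open}
and Lemma~\ref{lem:flow}(d), the number of light machines up to $M_i$ is at
least
\[
    \nu-\lceil Y_*(i)\rceil>\sum_{q\in\mathcal Q}Y_q(i)-1.
\]
By \eqref{eq:bin-count}, fewer than $\sum_{q\in\mathcal Q}Y_q(i)+23$ bins
with types in $\mathcal Q$ have position at most $i$. Both counts are
integers, so these bins outnumber the light machines up to $M_i$ by at most
$23$.

Sort the bins with types in $\mathcal Q$ by position and set aside the
first $23$, or all of them if there are fewer. Place the $s$th remaining
bin on the $s$th light machine. If this bin has position $i$, then at least
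$s+23$ of the sorted bins have position at most $i$. Thus the $s$th light
machine exists and is not later than $M_i$, so the cost does not rise.

Similarly, the bins of type $*$ with position at most $i$ outnumber the
heavy machines up to $M_i$ by at most
$\lceil Y_*(i)\rceil-\lfloor Y_*(i)\rfloor\le1$. Set aside the first such
bin and place the others on the heavy machines in order. The load bounds
follow from Lemma~\ref{lem:flow}(c).
\end{proof}

\begin{lemma}
\label{lem:absorb}
The jobs of the bins set aside can be placed on the anchors of the chain,
after moving some jobs between anchors, so that no load exceeds $3/2$ and
the cost does not rise.
\end{lemma}

\begin{proof}
Each such bin has load at most $3/2$ and contains only jobs of size at most
$3/4$. Pack its jobs by next fit into \emph{bundles} of size at most $3/4$.
Two consecutive bundles have total size greater than $3/4$, so at most
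three bundles arise. The bin of type $*$ forms a single bundle. This gives
at most $3\cdot23+1=70$ bundles.

The chain has open machines, and hence $280$ anchors. Divide them into $70$
groups of four. It suffices to make room for one bundle in each group.

Let $A_1,A_2,A_3,A_4$ be a group, in chain order. By
Lemma~\ref{lem:flow}(b), all four loads are at most $5/4$. Move at most one
small job from $A_2$ to $A_1$, and at most one from $A_4$ to $A_3$, so that
$A_2$ and $A_4$ have load at most $1$. The loads of $A_1$ and $A_3$ are
then at most $3/2$.

If the load of $A_4$ still exceeds $3/4$, we select jobs on it of total
size at most $1/2$ whose removal leaves at most $3/4$. If $A_4$ has a job
larger than $1/2$, select all its other jobs; the job left behind is not
huge. Otherwise, select jobs in nonincreasing order of size until their
total first reaches $1/4$. This total is at most $1/2$, because it consists
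either of one job or of jobs smaller than $1/4$.

Move the selected jobs to $A_2$ and place the bundle on $A_4$. Both loads
are now at most $3/2$. Every move between anchors goes to an earlier
machine, and all anchors precede the positions of all bins. Hence the cost
does not rise.
\end{proof}

\subsection{The algorithm and its analysis}
\label{subsec:algorithm}

\begin{description}
\item[Algorithm $\mathcal A_1$.]
\item[Input:] An instance of $R|C_{\max}\le T|\operatorname{TMC}$.
\item[Output:] A schedule, or $\mathrm{FAIL}$.
\item[Step 1.] Scale to $T=1$ and compute a minimum partition into chains.
\item[Step 2.] For every guess, solve the linear program
\eqref{eq:lp-job}--\eqref{eq:lp-small}. If none is feasible, return
$\mathrm{FAIL}$. Otherwise keep a guess and a solution of least value.
\item[Step 3.] Form the bins and assign the jobs by Lemma~\ref{lem:flow}.
\item[Step 4.] Place the bins by Lemmas~\ref{lem:shift}
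and~\ref{lem:absorb}, and return the resulting schedule.
\end{description}

\begin{theorem}
\label{thm:main}
On instances of width $k$, algorithm $\mathcal A_1$ runs in time
$|I|^{O(k)}$. Every schedule it returns has makespan at most $3T/2$. If $T$
is feasible, it returns a schedule of cost at most $Z^*(T)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:flow}--\ref{lem:absorb} turn any feasible solution of the
linear program into a schedule of makespan at most $3T/2$ and cost at most
$Z_{\mathrm{LP}}$. If $T$ is feasible, Lemma~\ref{lem:guess} gives
$Z_{\mathrm{LP}}\le Z^*(T)$. There are $|I|^{O(k)}$ guesses, and the work
for each guess and for the rounding is polynomial.
\end{proof}

The anchors serve only to absorb a constant number of bins. If extra
machines are available for this purpose, no guessing is needed and finer
configurations can be used.

\begin{theorem}
\label{thm:extra}
For $0<\varepsilon\le1$ there is a number
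$E=2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ with the following property.
Given an instance of any width and a feasible deadline $T$, add $E$ copies
of the first machine of each chain. In time polynomial in $E$ and $|I|$,
one can compute a schedule for the enlarged instance whose makespan is at
most $(1+\varepsilon)T$ and whose cost is at most the value $Z^*(T)$ of the
original instance.
\end{theorem}

\begin{proof}
Let $T=1$ and $g=\lceil2/\varepsilon\rceil$. Call a job small if its size
is at most $1/g$. Any other job of size at most $1$ has class $t$ if its
size lies in $(t/g^2,(t+1)/g^2]$, where $g\le t<g^2$. Configurations are
the vectors with $\sum_ttq_t\le g^2$, and $r(q)=1-\sum_ttq_t/g^2$. Each has
at most $g$ jobs, so their number $E$ is at most $(g^2+1)^g$.

Use the linear program on the original machines, with every machine open
and without huge jobs or the symbol $*$. Its value is at most $Z^*(1)$. The
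rounding of Lemma~\ref{lem:flow} gives bins of load at most
$1+g/g^2+1/g\le1+\varepsilon$. By \eqref{eq:bin-count}, at most $\nu+E$
bins of a chain have positions among its first $\nu$ machines. Sort the
bins by position, put the first $E$ on the added machines, and put the
others on the original machines in order. As in Lemma~\ref{lem:shift}, no
bin is placed after its position.
\end{proof}

\section{The budget-constrained and lexicographic problems}
\label{sec:outer}

Both problems reduce to the deadline problem, much as in \citet{Li2026}.
For the budget problem, a search over integer deadlines avoids any loss in
the ratio.

\begin{theorem}
\label{thm:outer}
For every fixed width, $R|\operatorname{TMC}\le\widehat U|C_{\max}$ has a
polynomial-time $(1,3/2)$-approximation algorithm. For every fixed width
and every fixed $\varepsilon>0$,
$\operatorname{LEX}(C_{\max},\operatorname{TMC})$ has a polynomial-time
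$(3/2+\varepsilon,1)$-approximation algorithm.
\end{theorem}

\begin{proof}
Scale the processing times to integers, and suppose that some schedule
meets the budget. Call an integer $T\ge1$ \emph{accepted} if $\mathcal A_1$
returns a schedule of cost at most $\widehat U$ for this deadline, and
regard $0$ as rejected. By Theorem~\ref{thm:main}, every
$T\ge C^*(\widehat U)$ is accepted. Start from $0$ and
$\sum_j\max_ip_{ij}$, and bisect while keeping a rejected lower end and an
accepted upper end. This yields an accepted $T$ for which $T-1$ is
rejected. Thus $T-1<C^*(\widehat U)$, and integrality gives
$T\le C^*(\widehat U)$. The schedule returned for $T$ meets the budget and
has makespan at most $\frac32C^*(\widehat U)$.

For the lexicographic problem, note that an instance of width $k$ has at
most $k$ machine types when costs are ignored. For a fixed number of types,
the makespan has a polynomial-time approximation scheme
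\citep{Bonifaci2012}. It provides $T$ with
$C^*\le T\le(1+2\varepsilon/3)C^*$. For this deadline, $\mathcal A_1$
returns a schedule of makespan at most $(3/2+\varepsilon)C^*$ and cost at
most $Z^*(T)\le Z^*(C^*)$.
\end{proof}

\section{A bicriteria approximation scheme for width one}
\label{sec:scheme}

In this section $p_{ij}=p_j$ and $c_{1j}\le\cdots\le c_{mj}$ for every job.
We scale to $T=1$, assume that this deadline is feasible, and set
\[
    \delta=\varepsilon/5,\qquad
    S=\lceil\log_{1+\delta}(n/\delta)\rceil,\qquad
    D=\max\{1,\lceil\log_2m\rceil\},\qquad
    \eta=\delta/D,
\]
where $0<\varepsilon\le1$. The algorithm halves the chain recursively. It
cannot enumerate all ways of dividing the jobs between the two halves.
Instead, it tries few divisions and lets a job on the wrong side be
represented by a proxy on the other side.

\subsection{Rounding and subproblems}
\label{subsec:subproblems}

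Round each $p_j$ up to the nearest number $(1+\delta)^t\delta/n$ with
$t\in\{0,\ldots,S\}$, and call $t$ the class of $j$. A set of jobs of load
at most $1$ has rounded load at most $1+2\delta$.

Let $\Lambda$ be the largest single cost paid in a fixed optimal schedule.
The algorithm tries every entry of the cost matrix for $\Lambda$. Put
\[
    \Gamma=\{0\}\cup\{(1+\delta)^s\delta\Lambda/n:s=0,\ldots,S\}.
\]
Let $\bar c_{ij}$ be the least element of $\Gamma$ that is at least
$c_{ij}$, or $\infty$ if there is none. The rounded costs are nondecreasing
in $i$. The optimal schedule has rounded cost at most
\begin{equation}
    (1+\delta)Z^*(1)+\delta\Lambda\le(1+2\delta)Z^*(1).
    \label{eq:rounded-cost}
\end{equation}
There are at most $K=(S+1)(S+2)$ pairs $(t,\gamma)$ of a class and a value
$\gamma\in\Gamma$.

A \emph{subproblem} $\Pi$ consists of an interval $V$ of machine indices, a
set $J$ of at most $n$ jobs, and a list of \emph{exits}. Each job has a
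class and a nondecreasing cost function $i\mapsto\bar c_{ij}$ from $V$ to
$\Gamma\cup\{\infty\}$. Each exit is a subset of $J$.

A solution sends every job either to a machine of $V$ or to an exit that
contains it. Each exit takes at most one job, and each machine has rounded
load at most $1+2\delta$. Only the jobs on machines incur costs. Let
$\operatorname{opt}(\Pi)$ be the least cost of a solution, or $\infty$ if
there is none. The rounded instance is a subproblem without exits.

\subsection{Splitting a subproblem}
\label{subsec:splits}

Suppose $|V|\ge2$. Let $V_1$ consist of the first $\lceil|V|/2\rceil$
indices and let $V_2=V\setminus V_1$. A \emph{split} creates subproblems
$\Pi_1$ and $\Pi_2$ on these intervals. It specifies a partition
$J=J_1\cup J_2$ and gives each exit to one side $b\in\{1,2\}$, where the
exit is intersected with $J_b$. It also specifies a list of links.

A \emph{link} is a tuple $(b,t,\gamma,d)$ with $d\in V_{3-b}$, and its
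\emph{price} is $\gamma\in\Gamma$. It adds to $\Pi_b$ the exit
\[
    \{j\in J_b: j\text{ has class }t\text{ and }\bar c_{dj}\le\gamma\}.
\]
It adds to $\Pi_{3-b}$ a \emph{proxy}: a new job of class $t$ that costs
$0$ on machines $i\le d$ and $\infty$ on later machines. The proxy belongs
to no exit of $\Pi_{3-b}$.

\begin{lemma}
\label{lem:combine}
Solutions of $\Pi_1$ and $\Pi_2$ with finite costs $z_1$ and $z_2$ can be
combined into a solution of $\Pi$ with cost at most $z_1+z_2+\pi$, where
$\pi$ is the total price of the links.
\end{lemma}

\begin{proof}
The proxy of a link $(b,t,\gamma,d)$ is on some machine $i\le d$. If a job
$j$ uses the exit of this link, put $j$ in the place of the proxy. The
class is the same, and $\bar c_{ij}\le\bar c_{dj}\le\gamma$. If the exit is
unused, delete the proxy. All other jobs keep their machines or exits.
\end{proof}

We consider only sets $J_2$ produced by the following \emph{scan}. Start
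with $J_2=\varnothing$ and go through the pairs $(t,\gamma)$ in a fixed
order. For the current pair, list the jobs of class $t$ in
$J\setminus J_2$ that cost at most $\gamma$ on some machine of $V_2$. Sort
them in nonincreasing order of their \emph{reach}
$\max\{i\in V:\bar c_{ij}\le\gamma\}$, with a fixed rule for ties. Then add
some prefix of the list to $J_2$. The outcome is determined by at most $K$
prefix lengths.

Let $B=K\lceil1/\eta\rceil$. A split is \emph{admissible} if $J_2$ comes
from a scan, there are at most $n$ links with at most $B$ distinct tuples
among them, and each side has at most $n$ jobs.

\begin{lemma}
\label{lem:split}
If $\operatorname{opt}(\Pi)<\infty$, some admissible split with total price
$\pi$ satisfies
\[
    \operatorname{opt}(\Pi_1)+\operatorname{opt}(\Pi_2)+\pi
    \le(1+\eta)\operatorname{opt}(\Pi).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be an optimal solution of $\Pi$. For a pair $g=(t,\gamma)$,
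let $R_g$ be the set of jobs of class $t$ that $\sigma$ puts on $V_2$ at
cost exactly $\gamma$, and let $u_g=\lfloor\eta|R_g|\rfloor$. When the scan
reaches $g$, take the shortest prefix that contains $u_g$ jobs placed on
$V_1$ by $\sigma$. If there is no such prefix, take the whole list. Let
$X_g$ be the set of jobs in this prefix that $\sigma$ places on $V_1$, so
that $|X_g|\le u_g$. After the complete scan, let
$Y_g=R_g\setminus J_2$.

The sets $X_g$ partition the jobs of $J_2$ that $\sigma$ places on $V_1$.
The sets $Y_g$ partition the jobs of $J_1$ that it places on $V_2$. Every
other job keeps its machine or exit. An exit used by $\sigma$ is given to
the side of its job, and unused exits are given to side~$1$.

Fix $g=(t,\gamma)$ and write $u=u_g$. Number the jobs of $Y_g$ as
$j_1,\ldots,j_N$ so that their machines in $\sigma$ satisfy
$i_1\ge\cdots\ge i_N$. If $N>0$, these jobs were on the list for $g$ but
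not in the chosen prefix. In that case $|X_g|=u$, and every job of $X_g$
has reach at least $i_1$. Let $v=\min\{u,N\}$. We rearrange $X_g\cup Y_g$
as follows.
\begin{enumerate}
\item Put $v$ jobs of $X_g$ on machines $i_1,\ldots,i_v$, one in each of
these places. Put $j_{N-v+1},\ldots,j_N$ in the places on $V_1$ that they
vacate. Each job involved costs at most $\gamma$ in its new place.

\item For $s=1,\ldots,N-v$, let $\rho(s)$ be the least multiple of $u+1$
that is at least $s$. If this range is nonempty, then $v=u$ and
$s\le\rho(s)\le s+u\le N$. Create the link $(1,t,\gamma,i_{\rho(s)})$. Job
$j_s$ takes its exit, which is allowed because $i_{\rho(s)}\le i_s$. The
proxy goes on machine $i_{s+u}$, where it costs $0$ because
$i_{s+u}\le i_{\rho(s)}$.

\item For each remaining job of $X_g$, create the link
$(2,t,\gamma,\max V_1)$. The job takes the exit, which is allowed because
its reach lies in $V_2$. The proxy takes the place of the job on $V_1$.
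\end{enumerate}

Every machine retains its number of jobs of each class, so we obtain
solutions of $\Pi_1$ and $\Pi_2$. Each job of $X_g\cup Y_g$ now accounts
for at most $\gamma$, either as a cost or as the price of its link. Each
job of $Y_g$ already cost $\gamma$ in $\sigma$. The increase due to $g$ is
therefore at most $u_g\gamma\le\eta|R_g|\gamma$. These amounts sum to at
most $\eta\operatorname{opt}(\Pi)$.

Distinct links belong to distinct jobs, and each proxy lies on the side
opposite to its job. Hence there are at most $n$ links and at most $n$ jobs
on each side. For each pair, the second rule uses at most
$N/(u+1)<1/\eta$ distinct tuples and the third uses at most one. Together
these are at most $\lceil1/\eta\rceil$, so the split is admissible.
\end{proof}

\subsection{The algorithm and its analysis}

\begin{description}
\item[Algorithm $\mathcal A_2$.]
\item[Input:] A subproblem $\Pi$.
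\item[Output:] A solution of finite cost, or $\mathrm{FAIL}$.
\item[Step 1.] If $|V|=1$, enumerate the vectors $(q_0,\ldots,q_S)$ with
entries in $\{0,\ldots,n\}$ and rounded load at most $1+2\delta$. For each
vector, find a minimum-cost matching of all jobs to the exits and to $q_t$
places of each class $t$ on the machine.
\item[Step 2.] If $|V|\ge2$, enumerate the admissible splits. For each,
solve both sides recursively and, if both calls succeed, combine the
solutions by Lemma~\ref{lem:combine}.
\item[Step 3.] Return the cheapest solution of finite cost found, or
$\mathrm{FAIL}$ if there is none.
\end{description}

We run $\mathcal A_2$ on the rounded instance for every choice of $\Lambda$
and keep the schedule of least original cost.

\begin{theorem}
\label{thm:scheme}
For identical machines with ranked costs and $0<\varepsilon\le1$, this
procedure is a $(1+\varepsilon,1+\varepsilon)$-approximation algorithm for
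the deadline problem. Its running time is
$W^{O(\varepsilon^{-3}\log^5W)}\,|I|^{O(1)}$, where $W=2nm/\varepsilon$.
\end{theorem}

\begin{proof}
Step~1 is exact, and the recursion has depth at most $D$. By induction
using Lemmas~\ref{lem:combine} and~\ref{lem:split}, the rounded cost found
is at most $(1+\eta)^D\le e^\delta\le1+2\delta$ times the optimum of the
rounded instance. For the correct $\Lambda$, \eqref{eq:rounded-cost} bounds
the original cost by
$(1+2\delta)^2Z^*(1)\le(1+\varepsilon)Z^*(1)$. For every $\Lambda$, the
makespan is at most $1+2\delta\le1+\varepsilon$.

A call has at most $(n+1)^K$ scans and at most $(2Km(n+1))^B$ lists of
links to consider. Exits created by equal links in one split are equal
sets, and they remain equal when passed to the same subproblem. The exits
of a subproblem thus fall into at most $DB$ groups of at most $n$ equal
sets. Only the number given to each side matters, which leaves at most
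$(n+1)^{DB}$ distributions. Each call therefore makes $W^{O(DB)}$ recursive
calls, and Step~1 solves at most $(n+1)^{S+1}$ matching problems. The total
time is $W^{O(D^2B)}|I|^{O(1)}$. Finally,
$K=O(\varepsilon^{-2}\log^2W)$ and $B=O(KD/\varepsilon)$ give
$D^2B=O(\varepsilon^{-3}\log^5W)$.
\end{proof}

\section{Lower bounds}
\label{sec:hardness}

\subsection{Optimal cost at width one}

\citet{Lenstra1990} showed that the following problem is NP-complete. Each
job has a size $p_j\in\{1,2\}$ and a set $\mathcal M_j$ of eligible
machines, and we ask for a schedule of makespan at most $2$ that uses only
eligible machines. When every machine must be exactly full, these
restrictions can be hidden in ranked costs.

\begin{theorem}
\label{thm:hard-one}
Let $1\le\alpha<3/2$, and consider identical machines with ranked costs.
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time
$(\alpha,1)$-approximation for the deadline problem or the lexicographic
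problem, and no polynomial-time $(1,\alpha)$-approximation for the budget
problem.
\end{theorem}

\begin{proof}
Take an instance of the problem above. We may assume that
$\sum_jp_j\le2m$. Add unit jobs that are eligible everywhere until equality
holds; this does not change the answer. Set
\[
    c_{ij}=\begin{cases}
    2ip_j&\text{if }M_i\in\mathcal M_j,\\
    2ip_j+1&\text{otherwise,}
    \end{cases}
    \qquad T=2,\qquad \widehat U=2m(m+1).
\]
The costs of every job increase strictly with $i$.

In a schedule of makespan less than $3$, every load equals $2$. Its cost is
therefore $\widehat U$ plus the number of jobs on ineligible machines.
Hence a schedule with makespan less than $3$ and cost at most $\widehat U$
exists exactly for the yes-instances. For those instances,
$C^*=C^*(\widehat U)=2$ and $Z^*(2)=\widehat U$, so each of the three
algorithms would return such a schedule.
\end{proof}

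\subsection{Approximate cost at width two}

\begin{theorem}
\label{thm:hard-two}
For identical machines, width at most two, and costs in $\{0,1\}$, it is
NP-hard to achieve an $(\alpha,\beta)$-approximation for the deadline
problem with $\alpha<1+10^{-15}$ and any $\beta\ge1$. In particular,
Theorem~\ref{thm:scheme} does not extend to width two unless every problem
in NP can be solved in quasi-polynomial time.
\end{theorem}

\begin{proof}
We reduce from exact cover \citep{Karp1972}: given subsets
$S_1,\ldots,S_\ell$ of $\{1,\ldots,u\}$, with $\ell,u\ge2$, decide whether
some of them partition the ground set.

\emph{A flow problem.}
Form a grid with vertices $(a,s)$, where $1\le a\le\ell$ and
$1\le s\le2u$. Each row is a directed cycle with arcs $(a,s)\to(a,s+1)$ and
$(a,2u)\to(a,1)$. The row arc leaving $(a,2e-1)$ has weight $2$ if
$e\in S_a$, and all other row arcs have weight $3$. The column arcs
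$(a,s)\to(a+1,s)$, for $a<\ell$, have weight $1$. For each element $e$, set
$b(\ell,2e-1)=-1$ and $b(1,2e)=1$, and let $b(v)=0$ elsewhere. We seek a
flow with net outflow $b(v)$ at every vertex $v$ in which every arc carries
either $0$ or its full weight.

In such a flow, the amounts on the two row arcs at a vertex differ by at
most $1$. Since row weights are at least $2$, each row is used completely
or not at all. A used row $a$ delivers one unit to column $2e-1$ if
$e\in S_a$, and nothing otherwise. That column absorbs exactly one unit, so
the used rows form an exact cover.

Conversely, given an exact cover, use its rows. For each $e$, send one unit
down column $2e-1$ from the row covering $e$ to the bottom, and one unit
down column $2e$ from the top to that row. Thus the flow exists if and only
if an exact cover exists.

\emph{Machines.}
Create a machine for each vertex. The two chains consist of the vertices
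with $a+s$ even and with $a+s$ odd, each in row-major order. Every arc
joins the two chains. Divide the arcs into six families, according to the
chain of the tail and to whether the arc is a column arc, an arc
$(a,2u)\to(a,1)$, or another row arc. Within a family, the row-major
indices of head and tail differ by a constant. The arcs of a family are
therefore vertex-disjoint, and their endpoints appear in the same order on
both chains.

\emph{Jobs.}
For $f=1,\ldots,6$, let $\theta_f=100^7+100^f$. An arc of weight $w$ in
family $f$ gives two jobs, of sizes $\theta_f$ and $\theta_f+w$. They cost
$0$ on both endpoints of the arc and on all earlier machines of the two
chains, and they cost $1$ elsewhere.

For a vertex $v$, let $\omega(v)$ be the total weight of its outgoing arcs
minus $b(v)$, so that $1\le\omega(v)\le5$. Let $F(v)$ be the set of
families of its at most four incident arcs, and put
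\[
    \rho_v=\omega(v)+\sum_{f\in F(v)}\theta_f<5\cdot100^7,
    \qquad T=10\cdot100^7=10^{15}.
\]
Vertex $v$ gives a \emph{filler} job of size $T-\rho_v>T/2$. It costs $0$
on $v$ and on the earlier machines of its chain, and it costs $1$
elsewhere. All costs are nondecreasing along both chains. Since
$\sum_vb(v)=0$, the sum of all $\omega(v)$ is the total arc weight, and the
total size of the jobs is exactly $mT$.

\emph{Correctness.}
Given a flow, put each filler on its vertex. Put the longer job of an arc
on its head if the arc is used and on its tail otherwise, and put the
shorter job on the other endpoint. The excess weights placed on $v$ sum to
$\omega(v)$. Hence every load is $T$ and the cost is $0$.

Conversely, consider a schedule of cost $0$ and makespan less than $T+1$.
All loads equal $T$, and every machine holds exactly one filler. By
induction along each chain, each filler is on its own vertex. The other
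jobs on $v$ have total size $\rho_v$, so there are at most four of them,
and their sizes add without carries in base $100$. Comparing digits shows
that $v$ holds one job of each family in $F(v)$ and no job of any other
family.

Now go through the arcs of one family in chain order. The two jobs of an
arc can only be on its own endpoints or on endpoints of earlier arcs of the
family. By induction, the latter already hold their one job of this family.
Hence the two jobs are on the two endpoints of their own arc. Call the arc
used if its longer job is on the head. The last digit of $\rho_v$ then
states that the net outflow at $v$ is $b(v)$, so the flow exists.

On a yes-instance, $Z^*(T)=0$, and an $(\alpha,\beta)$-approximation
returns a schedule of cost $0$ and makespan at most $\alpha T<T+1$. On a
no-instance, no such schedule exists.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

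For every fixed width, $3/2$ is the smallest factor by which the deadline
must be relaxed to attain the optimal assignment cost in polynomial time,
unless $\mathrm P=\mathrm{NP}$. A common ranking of the machines is thus
enough to improve on the factor $2$, but it does not by itself account for
the cost-preserving schemes known for product costs. With one ranking, an
arbitrarily small loss in cost restores the factor $1+\varepsilon$ in
quasi-polynomial time. With two chains this is NP-hard.

Three questions are not settled here. The first is whether the scheme of
Theorem~\ref{thm:scheme} can be made polynomial. The second is whether the
large exponent of $\mathcal A_1$ can be replaced by a running time of the
form $f(k)|I|^{O(1)}$. The third is whether identical machines with
arbitrary costs, and hence unbounded width, admit an
$(\alpha,1)$-approximation for some constant $\alpha<2$.

\end{document}
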